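# Lattice Stripes and the Minimal Penalty for Model Selection in Spectral Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the number of clusters when a Gaussian mixture is fitted to the adjacency spectral embedding of a graph. Yang, Priebe, Park and Marchette select this number together with the embedding dimension by BIC, and their consistency theorem treats the embedded points as an independent sample from a Gaussian mixture. We ask what penalty is needed when the points come from an actual graph. Take a stochastic block model with a fixed positive definite connectivity matrix with entries in $(0,1)$, embed it in a fixed dimension at least the rank, and keep the likelihood finite by a lower bound $n^{-a}$, $a>2$, on the covariance eigenvalues. We first show that the embedding carries periodic stripes, inherited from the integer degrees, whose contrast has an explicit positive limit. We then show that every penalty of order $o(\sqrt n)$, BIC included, selects the largest number of clusters in any fixed range, with probability tending to one. For independent Gaussian mixture data, any penalty growing faster than $\log n$ prevents overfitting. The exponent $1/2$ is sharp when the embedding has no redundant dimensions.

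*Keywords:* Adjacency spectral embedding, stochastic block model, order selection, minimal penalty.

## 1 Introduction

Dividing the vertices of a network into communities is a basic task in the analysis of graphs. A common method maps the vertices to Euclidean space by the *adjacency spectral embedding* (ASE) and fits a *Gaussian mixture model* (GMM) to the resulting points. Its justification is a central limit theorem: under a stochastic block model, each embedded point is asymptotically normal about a center determined by its block (Athreya et al., 2016; Tang and Priebe, 2018).

The method needs an embedding dimension and a number of clusters. Yang et al. (2021) choose both at once. They embed into a generous dimension $D$, fit mixtures with $d$ informative coordinates and $K$ components, and maximize the Bayesian information criterion (BIC) over $(d,K)$. They call this *simultaneous model selection* (SMS). Sanna Passino and Heard (2020) give a Bayesian treatment of the same model. Theorem 1 of Yang et al. asserts consistency when the rows of the embedding are independent draws from such a mixture. In that idealized setting, order selection has a well developed theory (Keribin, 2000; Nguyen and Nguyen, 2025). The natural improvement would be the same theorem for the embedding of a graph.

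Recent work describes the embedding more precisely but does not settle this question. Taing and Levin (2026) bound the estimation error when the dimension is misspecified. Xie and Zhang (2024), building on Cape et al. (2019) among others, obtain a second-order entrywise expansion of the eigenvectors. They show that the second-order term can smooth discrete noise enough to give an Edgeworth expansion for a studentized entry. Theirs is the closest work to ours, and our Lemma 1 is a simple Euclidean-norm relative of their expansion. On the mixture side, a fixed misspecification is known to inflate the estimated order (Cai et al., 2021). That result does not apply here, because the standardized rows do converge to normal laws.

We show that the improvement is false for the dense block models that Yang et al. simulate, when the covariance eigenvalues are bounded below only by $n^{-a}$ with $a>2$. A block of the embedding has width of order $n^{-1/2}$. At the finer scale $n^{-1}$ it is a blurred copy of the lattice of possible degrees, and the blur is a fixed multiple of the lattice spacing (Theorem 1). Each block is therefore crossed by about $\sqrt n$ stripes, each holding about $\sqrt n$ vertices. A mixture component placed on a stripe gains order $\sqrt n$ in log-likelihood, so no penalty of smaller order is consistent (Theorem 2).

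If the number of components is unrestricted and two blocks are weakly connected, almost all of the fitted weight goes to vanishingly small components (Theorem 3). Conversely, for a nonsingular model with $D$ equal to its rank, a penalty slightly larger than $\sqrt n$ is consistent (Theorem 4). All four theorems concern the actual embedding, and none uses a conjecture about its redundant coordinates.

Section 2 fixes the model and the selection procedure. Section 3 describes the stripes, and Section 4 gives their consequences for model selection. Section 5 evaluates the constants in examples, and Section 6 lists what remains open. The proofs are in the appendix.

## 2 Background

### 2.1 Stochastic block model and extended embedding

**Definition 1 (Stochastic block model).** Let $\nu$ be a probability vector with $K_0$ positive entries. Let $B\in(0,1)^{K_0\times K_0}$ be symmetric and positive semidefinite, with distinct rows and rank $d_0$. Draw labels $\tau_1,\dots,\tau_n$ independently from $\nu$. Given the labels, the adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim\text{Bernoulli}(B_{\tau_i\tau_j})$ for $i\le j$.

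Write $V_b=\{i:\tau_i=b\}$ and $n_b=|V_b|$. Let $H\in\{0,1\}^{n\times K_0}$ be the membership matrix, and put $P=HBH^T$ and $E=A-P$.

**Definition 2 (Extended ASE).** Let $\hat\Lambda$ be the diagonal matrix of the $D$ largest eigenvalues of $A$ in decreasing order, and let $\hat U$ hold corresponding orthonormal eigenvectors. The extended ASE is $\hat Z=\hat U|\hat\Lambda|^{1/2}$. Its first $d_0$ columns form the *informative part* $\hat X$.

Throughout, $B$, $\nu$ and $D\ge d_0$ are fixed and $n\to\infty$. We write w.h.p. for "with probability tending to one". The constants $c,C>0$ depend only on fixed quantities and may change from line to line.

### 2.2 Simultaneous model selection

**Model 1 (GMM for the extended ASE).** For $1\le d\le D$, let $\mathcal F_{d,K}$ consist of the mixtures $f=\sum_{k=1}^K\alpha_k\varphi_k$, with weights $\alpha_k\ge0$, of normal densities on $\mathbb R^D$ whose parameters have the form
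$$
\mu_k=\begin{bmatrix}\tilde\mu_k\\0\end{bmatrix},\qquad 
\Sigma_k=\begin{bmatrix}\tilde\Sigma_k&0\\0&\sigma_k^2I\end{bmatrix}\succeq\varepsilon_nI,\qquad \tilde\mu_k\in\mathbb R^d .
$$

This is the model of Yang et al. (2021) with an explicit *floor* $\varepsilon_n>0$. Without a floor the likelihood is unbounded. The floor must tend to zero, since the informative coordinates have within-block covariances of order $1/n$. For independent univariate data, even exponentially small floors leave maximum likelihood consistent (Tanaka and Takemura, 2006). The choice $\varepsilon_n=n^{-a}$ with $a>2$ satisfies the floor conditions of all our results.

Let
$$
L(d,K)=\max_{f\in\mathcal F_{d,K}}\sum_{i=1}^n\log f(\hat Z_i).
$$
An EM step does not decrease the likelihood. It produces means of norm at most $\max_i\|\hat Z_i\|$ and covariance eigenvalues at most $\varepsilon_n+\max_i\|\hat Z_i\|^2$. The maximum is therefore attained, and it is attained within these bounds.

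The number of parameters is $\eta(d,K)=K\{1+d+d(d+1)/2+\mathbf 1(d<D)\}-1$. For a penalty level $\lambda_n>0$, SMS returns any
$$
(\hat d,\hat K)\in\operatorname*{arg\,max}_{d\le D,\ K\le K_{\max}}\ \{2L(d,K)-\lambda_n\eta(d,K)\}.\tag{1}
$$
BIC is the case $\lambda_n=\log n$. We allow $K_{\max}$ to depend on $n$ or to be infinite.

## 3 Lattice Structure of the Adjacency Spectral Embedding

Let $g_i\in\mathbb Z^{K_0}$ be the $i$th row of $AH$. It counts the neighbors of vertex $i$ in each block. For a nonzero vector $m$ in the column space $\operatorname{col}(B)$, define
$$
t=\hat X^THm,\qquad x_i=\langle t,\hat X_i\rangle,\qquad \zeta_i=x_i-\langle m,g_i\rangle.\tag{2}
$$
Thus $x_i$ is a linear coordinate of the embedding, magnified by a factor $\|t\|$ of order $n$.

The map $y\mapsto B\operatorname{diag}(\nu)y$ is a bijection of $\operatorname{col}(B)$, because any $y\in\operatorname{col}(B)$ in its kernel has $y^T\operatorname{diag}(\nu)y=0$. Let $m^*$ be the preimage of $m$. With $v_{kl}=B_{kl}(1-B_{kl})$, put
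$$
s_b^2(m)=\sum_{k,l}\nu_k\nu_l\,v_{bk}v_{kl}\,(m_l^*)^2>0.\tag{3}
$$

**Theorem 1 (Stripes).** *Fix a nonzero $m\in\operatorname{col}(B)$. Then $\max_i|\zeta_i|\le C\sqrt{\log n}$ w.h.p. There are random shifts $\phi_b$ such that, for every block $b$ and every bounded Lipschitz function $\chi$,*
$$
\frac1{n_b}\sum_{i\in V_b}\chi(\zeta_i-\phi_b)\ \xrightarrow{p}\ \mathbb E\,\chi\big(s_b(m)N\big),\qquad N\sim N(0,1).
$$
*If $B$ is nonsingular, one may take $\phi_b=0$.*

If $m$ is an integer vector, then $x_i\equiv\zeta_i$ modulo 1. Within block $b$, the fractional parts of $x_i-\phi_b$ then have the limiting density
$$
1+2\sum_{l\ge1}e^{-2\pi^2l^2s_b^2(m)}\cos(2\pi ly).\tag{4}
$$
The $x_i$ spread over a range of order $\sqrt n$, and a normal law of that width would have asymptotically uniform fractional parts.

**Definition 3.** The matrix $B$ is *arithmetic* if $\operatorname{col}(B)$ contains a nonzero integer vector.

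Every nonsingular $B$ is arithmetic, and so is every $B$ with rational entries.

## 4 Limits of Simultaneous Model Selection

### 4.1 Lower bounds

We first record that a polynomial floor does little harm in the idealized model.

**Proposition 1 (Independent rows).** *Let $n^{-a}\le\varepsilon_n\le1$ for a fixed $a$. Replace the rows of $\hat Z$ by independent draws from a density $f_n\in\mathcal F_{d_0,K_0}$ whose means and covariances are bounded in $n$. Then w.h.p.*
$$
L(d,K)-L(d_0,K_0)\le CK\log n\qquad\text{for all } d\le D,\ K\ge1.
$$
*Hence, if $\lambda_n/\log n\to\infty$, w.h.p. (1) selects no pair with $d\ge d_0$ and $K\ge K_0$ other than $(d_0,K_0)$.*

On a graph, the same family gains far more from each added component.

**Theorem 2 (Lower bound on the penalty).** *Let $B$ be arithmetic and $\varepsilon_n=o(n^{-2})$. There is $c>0$ such that the following hold w.h.p.*

*a) For all $d_0\le d\le D$ and $1\le K\le c\sqrt{n/\log n}$,*
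$$
L(d,K+1)-L(d,K)\ge c\sqrt n/K .
$$

*b) Every maximizer of (1) satisfies*
$$
\hat K\ge\min\Big\{K_{\max},\ \frac{c\sqrt n}{\lambda_n+\sqrt{\log n}}\Big\}.
$$

*In particular, if $K_{\max}$ is fixed and $\lambda_n=o(\sqrt n)$, then $\hat K=K_{\max}$ w.h.p.*

With no limit on $K$, BIC thus reports at least $c\sqrt n/\log n$ clusters. By part a), knowing $d_0$ does not help, and neither does stopping the search at the first decrease of the criterion.

Theorem 2 leaves open that the extra components carry negligible weight. The next result shows that they do not when $K$ is unrestricted. Let
$$
\vartheta(s)=\sum_{j\in\mathbb Z}\frac{e^{-(j+1/2)^2/(2s^2)}}{s\sqrt{2\pi}}=1+2\sum_{l\ge1}(-1)^le^{-2\pi^2l^2s^2}<1 .
$$
This is the value of the density (4) midway between two stripes.

**Theorem 3 (Fragmentation of the blocks).** *Let $B$ be arithmetic, $\varepsilon_n=o(n^{-2})$ and $\lambda_n=o(\sqrt n)$. Fix $d_0\le d\le D$, and let $\sum_k\hat\alpha_k\hat\varphi_k$ be a fitted mixture that maximizes the criterion in (1) over all $K\ge1$. For each block $b$, choose a nonzero integer vector $m^{(b)}\in\operatorname{col}(B)$. Then, for every fixed $\gamma>0$,*
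$$
\sum_{k:\ \hat\alpha_k\ge\gamma}\hat\alpha_k\ \le\ \sum_b\nu_b\,\vartheta\big(s_b(m^{(b)})\big)+o_p(1).\tag{5}
$$

### 4.2 Sharpness of the exponent

**Theorem 4 (Consistency with a larger penalty).** *Let $B$ be nonsingular, $D=d_0=K_0$, and $n^{-a}\le\varepsilon_n\le n^{-2}$ for a fixed $a$. Then w.h.p.*
$$
L(d_0,K)-L(d_0,K_0)\le CK\sqrt n\,\log^{3/2}n\qquad\text{for all }K\ge1.\tag{6}
$$
*If $K_0\le K_{\max}\le\infty$, $\lambda_n/(\sqrt n\log^{3/2}n)\to\infty$ and $\lambda_n=o(n\log n)$, then $(\hat d,\hat K)=(d_0,K_0)$ w.h.p.*

For nonsingular $B$, $D=d_0$, $K_{\max}>K_0$ and $\varepsilon_n=n^{-a}$ with $a>2$, Theorems 2 and 4 together show that the smallest consistent penalty is $n^{1/2+o(1)}$.

## 5 Examples

### 5.1 One block

For the Erdős–Rényi graph with fixed edge probability $p$, formula (3) with $m=1$ gives $s=1-p$. At $p=1/2$ the density (4) is about $1+0.014\cos(2\pi y)$. Under the floor condition of Theorem 2, this ripple eventually makes BIC choose any fixed $K_{\max}$, although the graph has no communities.

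### 5.2 Two weakly connected blocks

Section 5.1 of Yang et al. (2021) uses $\nu=(1/2,1/2)$ and
$$
B=\begin{bmatrix}0.2&p\\p&0.1\end{bmatrix}.
$$
Take $m^{(1)}=(0,1)$ and $m^{(2)}=(1,0)$, so that the stripes count neighbors in the other block. Then (3) gives $s_1^2=25p+O(p^2)$ and $s_2^2=6.25p+O(p^2)$. Evaluating (3) and (5) gives the following rounded values.

| $p$ | $s_1$ | $s_2$ | bound in (5) |
|---|---|---|---|
| 0.005 | 0.355 | 0.178 | 0.46 |
| 0.002 | 0.224 | 0.112 | 0.15 |
| 0.001 | 0.158 | 0.079 | 0.017 |

As $p\to0$, the bound is $\exp\{-(1+o(1))/(200p)\}$. Weakening the connection between the communities therefore forces almost all of the fitted weight into tiny components.

At $n=500$ and $p=0.005$, Yang et al. report a median adjusted Rand index near one half, which they attribute to disconnected graphs. However, about 312 edges join the two blocks on average, and each block is far above its own connectivity threshold. Disconnection is therefore very unlikely. For the second block, the density (4) is about 26 times higher on a stripe than between stripes, which suggests another explanation. We have not rerun their experiment, and our asymptotic theorems do not prove this explanation.

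The effect can also be very faint. For their matrix with diagonal $(0.2,0.25)$ and off-diagonal entry $0.1$, the ripple for $m=(1,1)$ has amplitude below $10^{-5}$. There Theorem 2 says nothing about practical sample sizes.

## 6 Conclusion

The central limit theorem for the ASE does not justify treating its rows as a Gaussian mixture sample in a likelihood criterion. For nonsingular dense block models and a floor $n^{-a}$, $a>2$, passing from the idealized model to the graph raises the necessary penalty from at most order $\log n$ to at least order $\sqrt n$. The exponent is attained when $D=d_0$.

Our results concern global maximizers of the likelihood, which EM need not find. They describe the selected order and weights, and not the partition obtained by hard assignment. We have not proved the upper bound for $D>d_0$, and our lower bounds do not cover non-arithmetic $B$ or floors of order $n^{-2}$ and above. A floor well above $n^{-2}$ prevents a component from resolving a stripe, so it is a natural remedy to study.

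## 7 Appendix

We condition on the labels and assume $n_b/n\to\nu_b$, which holds almost surely. We use the standard bound $\|E\|\le C\sqrt n$ w.h.p., together with two further facts.

The first is a case of the generalized Hölder inequality of Finner (1992). Each independent entry of $A$ occurs in at most two rows. Hence, if $Y_i\ge0$ is a function of the $i$th row,
$$
\mathbb E\prod_iY_i^{1/2}\le\prod_i(\mathbb EY_i)^{1/2}.\tag{7}
$$

The second is elementary.

**(N)** For large $n$, no normal law on $\mathbb R$ gives mass at least $n^{-1/8}$ to each of two intervals of length at most $2n^{3/4}$ that are at least $cn$ apart.

Indeed, such a mass forces the standard deviation to be at most $n^{7/8}$, and one of the intervals lies at least $cn/2$ from the mean.

### 7.1 The embedding

Let $R$ and $\hat R$ be the orthogonal projections onto $\operatorname{col}(P)=H\operatorname{col}(B)$ and $\operatorname{col}(\hat X)$. Vectors in the range of $R$ are constant on blocks. The nonzero eigenvalues of $P$ are of order $n$. Put $A_\perp=A-\hat X\hat X^T$. By the inequalities of Weyl and Davis–Kahan, w.h.p.
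$$
A_\perp=(I-\hat R)A(I-\hat R),\qquad \|A_\perp\|\le C\sqrt n,\qquad\|\hat R-R\|\le Cn^{-1/2}.\tag{8}
$$

Fix $m$ as in (2). Let $h=Hm$ and $q=P^+h$, where $P^+$ is the pseudoinverse. Then $q$ is constant on blocks and $\|q\|\le Cn^{-1/2}$. The equation $Pq=h$ gives $nq_i\to m^*_b$ for $i\in V_b$.

**Lemma 1.** *W.h.p., $\|\zeta-(I-R)E^2q\|\le C\sqrt{\log n}$.*

**Proof.** By (2), $\zeta=\hat X\hat X^Th-Ah=-A_\perp h$. Since $h=Aq-Eq$ and $A_\perp A=A_\perp^2$,
$$
\zeta=A_\perp Eq-A_\perp^2q.
$$
Write $q=Pq'$ with $\|q'\|\le Cn^{-3/2}$. Then $A_\perp^2q=A_\perp^3q'-A_\perp^2Eq'$, which has norm at most $C$.

Next, $(I-\hat R)P(I-\hat R)=(R-\hat R)P(R-\hat R)$ has norm at most $C$. With (8), this gives
$$
\|A_\perp-(I-R)E(I-R)\|\le C.
$$
As $\|Eq\|\le C$, it follows that $\|\zeta-(I-R)E(I-R)Eq\|\le C$.

Finally, Hoeffding's inequality gives $\|RER\|\le C\sqrt{\log n}$ w.h.p. Since $q=Rq$, we have $\|EREq\|\le\|E\|\,\|RER\|\,\|q\|\le C\sqrt{\log n}$. ∎

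**Proof of Theorem 1.** Let $y=E^2q$. Then $\|y\|\le C\sqrt n$, so the block-constant vector $Ry$ has bounded entries.

For the uniform bound, put $\xi^{(i)}_j=\sum_{l\ne i}E_{jl}q_l$ for $j\ne i$. Then
$$
y_i=\sum_{j\ne i}E_{ij}\xi_j^{(i)}+q_i\sum_{j\ne i}E_{ij}^2+E_{ii}(Eq)_i .
$$
The last two terms are bounded. The vector $\xi^{(i)}$ is independent of row $i$, and $\|\xi^{(i)}\|\le\|E\|\|q\|\le C$. Hoeffding's inequality, applied conditionally, and a union bound give $\max_i|y_i|\le C\sqrt{\log n}$ w.h.p. Lemma 1 transfers this bound to $\zeta$.

For the limit law, fix distinct $i,i'\in V_b$. For $j\notin\{i,i'\}$, put $\xi_j=\sum_{l\notin\{i,i'\}}E_{jl}q_l$. With sums over such $j$,
$$
y_i=\sum_jE_{ij}\xi_j+q_i\sum_jE_{ij}^2+q_{i'}\sum_jE_{ij}E_{i'j}+E_{ii}(Eq)_i+E_{ii'}(Eq)_{i'}.
$$
The last three terms are $O_p(n^{-1/2})$. The second is $\bar y_b+O_p(n^{-1/2})$, where $\bar y_b=q_i\sum_kn_kv_{bk}$ is bounded. The same decomposition holds for $y_{i'}$.

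Condition on the edges not incident to $i$ or $i'$. The leading sums for $y_i$ and $y_{i'}$ are then independent. Each has independent centered summands bounded by $\max_j|\xi_j|=o_p(1)$, and each has variance $W=\sum_jv_{b\tau_j}\xi_j^2$.

We have $\mathbb EW\to s_b^2(m)$. Resampling the edge $\{j,l\}$ changes $W$ by at most $C(|\xi_j|+|\xi_l|+1/n)/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}W\le C/n$. By the Lindeberg theorem, $y_i-\bar y_b$ and $y_{i'}-\bar y_b$ converge jointly to independent $N(0,s_b^2(m))$ variables.

By exchangeability within $V_b$, the average of $\chi(y_i-\bar y_b)$ over $V_b$ converges in $L^2$ to $\mathbb E\chi(s_b(m)N)$. Set $\phi_b=\bar y_b-(Ry)_i$ for $i\in V_b$. The remainder in Lemma 1 changes the average by $o(1)$, which proves the limit.

If $B$ is nonsingular, then $R$ averages over blocks, so $y_i-\bar y_b$ has empirical mean $-\phi_b$ on $V_b$. Its empirical second moment is bounded and its empirical law tends to a centered law. Hence $\phi_b\to0$ in probability. ∎

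Let $\bar x_b$ be the value of $Ph$ on $V_b$. We have $x-Ph=Eh+\zeta$ and $\|t\|\le\|\hat X\|\|h\|$. With Hoeffding's inequality, it follows that w.h.p.
$$
\|t\|\le Cn,\qquad\sum_i(x_i-\bar x_{\tau_i})^2\le Cn^2,\qquad\max_i|x_i-\bar x_{\tau_i}|\le C\sqrt{n\log n}.\tag{9}
$$

**Lemma 2.** *W.h.p., for every unit vector $u\in\mathbb R^{K_0}$ and every interval $J$,*
$$
\#\{i:\langle u,g_i\rangle\in J\}\le C\sqrt n\,(|J|+1).
$$

**Proof.** First fix $u$ and an interval $J$ of length 3. The coordinates of $g_i$ are independent binomials with atoms at most $C/\sqrt n$, and some coordinate of $u$ has modulus at least $K_0^{-1/2}$. Thus $\mathbb P(\langle u,g_i\rangle\in J)\le C/\sqrt n$.

Apply (7) to $Y_i=\exp(2\cdot\mathbf 1\{\langle u,g_i\rangle\in J\})$. The exponential of the count has mean at most $e^{C\sqrt n}$. The count therefore exceeds $(C+1)\sqrt n$ with probability at most $e^{-\sqrt n}$.

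Take a union bound over a $1/n$-net of the sphere and the intervals $[j-1,j+2]$ with $j\in\mathbb Z$, $|j|\le n+1$. Since $\|g_i\|\le n$, this covers every $u$ and every interval $[j,j+1]$. Summing over unit intervals completes the proof. ∎

### 7.2 The lower bounds

For a mixture $f=\sum_k\alpha_k\varphi_k$, discard components of weight zero and define the posterior weights $w_{ik}=\alpha_k\varphi_k(\hat Z_i)/f(\hat Z_i)$.

**Lemma 3.** *Let $f$ attain $L(d,K)$. Then $\sum_iw_{ik}=n\alpha_k$. For every $u\in\mathbb R^D$ supported on the first $d$ coordinates,*
$$
\sum_iw_{ik}\langle u,\hat Z_i-\mu_k\rangle^2\le n\alpha_k\,u^T\Sigma_ku .
$$

**Proof.** The identity is the Lagrange condition for the weights. For small $\rho\ge0$, the precision matrix $\Sigma_k^{-1}-\rho uu^T$ is admissible. The derivative of the log-likelihood at $\rho=0$ is
$$
\tfrac12\sum_iw_{ik}\{\langle u,\hat Z_i-\mu_k\rangle^2-u^T\Sigma_ku\},
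$$
and it must be nonpositive. ∎

Let $d\ge d_0$. Pad $t$ with zeros, so that $x_i=\langle t,\hat Z_i\rangle$, and put $\varsigma_k^2=t^T\Sigma_kt$. By Lemma 3 and Chebyshev's inequality, at least three quarters of the weight $\sum_iw_{ik}$ lies on vertices with $|x_i-\langle t,\mu_k\rangle|\le2\varsigma_k$. Lemma 2 and the bound on $\max_i|\zeta_i|$ then give
$$
n\alpha_k\le C\sqrt n\,(\varsigma_k+\sqrt{\log n}).\tag{10}
$$

The next lemma is the main step. It is a quantitative use of the gradient condition for mixture likelihoods (Lindsay, 1983). The trial component is a thin slice of a component already fitted, so nothing has to be known about the redundant coordinates.

**Lemma 4.** *Let $\varepsilon_n=o(n^{-2})$. Fix a nonzero $m\in\operatorname{col}(B)$ and $\beta>0$, and let $\psi$ be the $N(0,\beta^2)$ density. W.h.p. the following holds for all $d\ge d_0$, all $K$, and every $f$ attaining $L(d,K)$. Put*
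$$
\Delta=L(d,K+1)-L(d,K),\qquad F_k(y)=\frac1n\sum_iw_{ik}\psi(x_i-y).
$$
*There are normal densities $G_k$ on $\mathbb R$, with variances at least $\varsigma_k^2$, such that every set $S$ of components satisfies*
$$
\sum_{k\in S}\|F_k-\alpha_kG_k\|_{L^1}\le C\Big(\frac{|S|\Delta}{\sqrt n}\Big)^{1/2}+Cn^2\varepsilon_n .
$$

**Proof.** Let $\delta=\varepsilon_n\|t\|^2/\beta^2$. By (9), $\delta\le Cn^2\varepsilon_n\to0$. Let $\varphi_k^+$ be the $N(\mu_k,\Sigma_k/(1-\delta))$ density. Then $\varphi_k^+\ge\theta\varphi_k$, where $\theta=(1-\delta)^{D/2}$.

For each $y\in\mathbb R$, we can factor
$$
\varphi_k^+(z)\,\psi(\langle t,z\rangle-y)=G_k(y)\,\varphi_{k,y}(z).
$$
Here $G_k$ is the $N(\langle t,\mu_k\rangle,\ \varsigma_k^2/(1-\delta)+\beta^2)$ density, and $\varphi_{k,y}$ is a normal density with precision
$$
(1-\delta)\Sigma_k^{-1}+tt^T/\beta^2\preceq\varepsilon_n^{-1}I .
$$
The factor $\psi$ involves only the first $d_0\le d$ coordinates, so $\varphi_{k,y}$ has the form required by Model 1. Therefore, for every $\rho\ge0$,
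$$
\frac{f+\rho\,\alpha_kG_k(y)\varphi_{k,y}}{1+\rho\,\alpha_kG_k(y)}\in\mathcal F_{d,K+1}.
$$

Put $e_i=\theta w_{ik}\psi(x_i-y)$. Comparing this mixture with $f$ gives
$$
\Delta\ge\sum_i\log(1+\rho e_i)-n\rho\,\alpha_kG_k(y)\ge n\rho\{\theta F_k(y)-\alpha_kG_k(y)\}-\frac{\rho^2}2\sum_ie_i^2 .
$$
We have $\sum_ie_i^2\le\psi(0)\,nF_k(y)$. Optimizing over $\rho$ gives the pointwise bound
$$
(\theta F_k-\alpha_kG_k)_+\le C(\Delta F_k/n)^{1/2}.\tag{11}
$$

Let $F=\sum_kF_k$ and $\omega(y)=1+\min_b(y-\bar x_b)^2/n$. By (9), $\int F\omega\le C$. Also $\int\omega^{-1}\le C\sqrt n$. Two applications of Cauchy–Schwarz give
$$
\sum_{k\in S}\int F_k^{1/2}\le|S|^{1/2}\int F^{1/2}\le C|S|^{1/2}n^{1/4}.\tag{12}
$$

Finally, $\int F_k=\alpha_k$ by Lemma 3. Hence
$$
\|F_k-\alpha_kG_k\|_{L^1}=2\int(F_k-\alpha_kG_k)_+\le2\int(\theta F_k-\alpha_kG_k)_++2(1-\theta)\alpha_k .
$$
Sum over $k\in S$ and apply (11) and (12). ∎

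**Lemma 5.** *Let $\varepsilon_n\le1/n$. W.h.p., for all $d<d_0$ and all $K$,*
$$
L(d_0,K+1)\ge L(d,K)+n/K,\qquad L(d_0,2K)\ge L(d,K)+cn\log n .
$$

**Proof.** Column $d_0$ of $\hat Z$ has norm at least $c\sqrt n$. By (8), it lies within distance $C$ of a block-constant vector. So there are a number $\mu$ with $|\mu|\ge c$ and a set $V'$ of at least $cn$ vertices such that $|\hat Z_{i,d_0}-\mu|\le Cn^{-1/2}$ for $i\in V'$.

Let $f$ attain $L(d,K)$. In each $\varphi_k$, coordinate $d_0$ enters through a separate $N(0,\sigma_k^2)$ factor. Whatever $\sigma_k$ is, the value of this factor at $z$ is at most $1/|z|$. Replace it by the $N(\mu,1/n)$ density. The resulting $\varphi_k'$ is admissible for dimension $d_0$, and $\varphi_k'(\hat Z_i)\ge c\sqrt n\,\varphi_k(\hat Z_i)$ for $i\in V'$.

The mixture $\frac12(f+\sum_k\alpha_k\varphi_k')$ proves the second inequality. For the first, the mixture $(f+\alpha_k\varphi_k')/(1+\alpha_k)$ improves on $f$ by at least
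$$
\sum_{i\in V'}\log(1+c\sqrt n\,w_{ik})-n\alpha_k\ \ge\ \sum_{i\in V'}w_{ik}\log(1+c\sqrt n)-n\alpha_k ,
$$
where we used concavity. The right sides sum over $k$ to at least $n$, so one of them is at least $n/K$. ∎

**Proof of Theorem 2.** For a), take a nonzero integer vector $m\in\operatorname{col}(B)$ and $\beta=1$. By Dirichlet's approximation theorem, there is an integer $1\le l\le6^{K_0}$ such that every $l\phi_b$ is within $1/6$ of an integer. Apply Theorem 1 to each of the finitely many possible values of $l$. This gives
$$
\operatorname{Re}\frac1n\sum_ie^{2\pi\mathrm ilx_i}\ge\frac12\sum_b\nu_be^{-2\pi^2l^2s_b^2(m)}-o_p(1).
$$
The function $F=\sum_kF_k=n^{-1}\sum_i\psi(x_i-\cdot)$ does not depend on $f$. The last display shows that w.h.p.
$$
\Big|\int F(y)e^{2\pi\mathrm ily}\,dy\Big|\ge c_1
$$
for a constant $c_1>0$. On the other hand, (10) gives
$$
\Big|\int\alpha_kG_k(y)e^{2\pi\mathrm ily}\,dy\Big|\le\alpha_ke^{-2\pi^2\varsigma_k^2}\le C\sqrt{(\log n)/n}.
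$$
Lemma 4, applied to the set of all components, now yields
$$
c_1\le CK\sqrt{(\log n)/n}+C(K\Delta/\sqrt n)^{1/2}+o(1).
$$
For $K\le c\sqrt{n/\log n}$ with $c$ small, this forces $\Delta\ge c\sqrt n/K$.

For b), we may suppose that $\hat K<K_{\max}$ and $\hat K\le c\sqrt{n/\log n}$. If $\hat d\ge d_0$, compare the maximizer with $(\hat d,\hat K+1)$. Part a) gives $\sqrt n/\hat K\le C\lambda_n$. If $\hat d<d_0$, compare it with $(d_0,\hat K+1)$. Lemma 5 gives $n/\hat K\le C\hat K\lambda_n$. In both cases $\hat K\ge c\sqrt n/(\lambda_n+1)$. ∎

**Proof of Theorem 3.** We drop the hats. Let $S=\{k:\alpha_k\ge\gamma\}$, so that $|S|\le1/\gamma$. At the selected order, $\Delta\le C\lambda_n=o(\sqrt n)$. For each fixed $m$ and $\beta$, Lemma 4 therefore gives
$$
\sum_{k\in S}\|F_k-\alpha_kG_k\|_{L^1}=o_p(1).\tag{13}
$$

We first show that each $k\in S$ belongs to a single block. Since $B$ has distinct rows, we can choose $m\in\operatorname{col}(B)$ for which $B\operatorname{diag}(\nu)m$ has distinct entries. The intervals $J_b=[\bar x_b-n^{3/4},\bar x_b+n^{3/4}]$ are then at least $cn$ apart. By (9),
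$$
\int_{J_b}F_k=\frac1n\sum_{i\in V_b}w_{ik}+o_p(1).
$$
By (13), $G_k$ has mass $1-o_p(1)$ on $\bigcup_bJ_b$. By (N), it has mass $1-o_p(1)$ on a single interval $J_{b(k)}$. Using (13) again,
$$
\frac1n\sum_{i\notin V_{b(k)}}w_{ik}=o_p(1).\tag{14}
$$

Now fix $b$ and take $m=m^{(b)}$. Let
$$
\chi(y)=\sum_{j\in\mathbb Z}\psi(y-\phi_b-j-\tfrac12).
$$
This function is nonnegative, bounded and 1-periodic, with mean 1. For $k\in S$, (10) shows that $\varsigma_k\to\infty$, so the Fourier series of $\chi$ gives $\int G_k\chi\to1$. By (13), (14) and $\sum_kw_{ik}=1$,
$$
\sum_{k\in S:\ b(k)=b}\alpha_k=\sum_{k\in S:\ b(k)=b}\int F_k\chi+o_p(1)\le\frac1n\sum_{i\in V_b}(\psi*\chi)(x_i)+o_p(1).
$$
By periodicity we may replace $x_i$ by $\zeta_i$. Theorem 1 then shows that the right side tends to $\nu_b\,\vartheta\big((s_b^2(m)+2\beta^2)^{1/2}\big)$. Sum over $b$ and let $\beta\downarrow0$. ∎

### 7.3 The upper bounds

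With a floor $\varepsilon_n\ge n^{-a}$ and data in the ball of radius $n$, we have $|L(d,K)|\le Cn\log n$ for all $d$ and $K$. The likelihood bounds in Proposition 1 and Theorem 4 are thus immediate for $K>n$, and we assume $K\le n$.

**Lemma 6.** *Fix $a'>0$. Let $\mathcal G$ be a set of normal densities on $\mathbb R^D$ with means of norm at most $n^{a'}$ and covariance eigenvalues in $[n^{-a'},n^{a'}]$. For $K\le n$, there is a set $\mathcal N_K$ of at most $n^{CK}$ mixtures of $K$ members of $\mathcal G$ with the following property. For every mixture $f$ of $K$ members of $\mathcal G$, some $\tilde f\in\mathcal N_K$ satisfies $f\le e^{1/n}\tilde f$ on the ball of radius $n$.*

**Proof.** On that ball, a log-density is Lipschitz in the mean and covariance, with a constant polynomial in $n$. So a subset of $\mathcal G$ of polynomial size approximates every log-density to within $1/(2n)$. Round the weights up to multiples of $n^{-3}$ and renormalize. This costs a factor of at most $1+n^{-2}$. ∎

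**Proof of Proposition 1.** W.h.p. the data lie in the ball of radius $n$. By Section 2.2, Lemma 6 then applies to a maximizer for each $(d,K)$. For a fixed $\tilde f\in\mathcal N_K$, the product $\prod_i\tilde f(\hat Z_i)/f_n(\hat Z_i)$ has mean 1. Markov's inequality and a union bound over $\tilde f$ and $K$ give, w.h.p.,
$$
L(d,K)\le\sum_i\log f_n(\hat Z_i)+CK\log n\le L(d_0,K_0)+CK\log n .
$$
For the pairs in the last assertion, $\eta(d,K)-\eta(d_0,K_0)\ge cK$, so none of them is selected. ∎

**Proof of Theorem 4.** Let $T=H^T\hat X$, and now let $x_i$ denote the vector $T\hat X_i\in\mathbb R^D$. Theorem 1, applied to the standard basis vectors, gives
$$
\max_i\|x_i-g_i\|\le r:=C\sqrt{\log n},
$$
where we take $C\ge1$. Since $TT^T=H^TPH+O(n^{3/2})$, all singular values of $T$ are of order $n$.

The change of variables by $T$ shifts all log-likelihoods by the same amount. Write $L^*(K)$ for $L(d_0,K)$ in the new coordinates. There every covariance $\succeq CI$ is admissible, and every admissible covariance is $\succeq cn^{2-a}I$.

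*Step 1: the true order.* Let $p_b$ be the probability mass function of $g_i$ for $i\in V_b$. It is a product of binomials. Let $\mathcal B_b$ be the ball of radius $C\sqrt{n\log n}$ about its mean. These balls are at least $cn$ apart, and w.h.p. $g_i\in\mathcal B_{\tau_i}$ for all $i$.

Let $\varphi_b^0$ be the normal density with the mean and covariance of $p_b$. By Stirling's formula, $|\log p_b-\log\varphi_b^0|\le Cn^{-1/2}\log^{3/2}n$ on the lattice points of $\mathcal B_b$. Moving from $g_i$ to $x_i$ changes $\log\varphi_b^0$ by at most $Cn^{-1/2}\log n$. The mixture $\sum_b(n_b/n)\varphi_b^0$ therefore shows that
$$
L^*(K_0)\ge L_0-C\sqrt n\log^{3/2}n,\qquad L_0:=\sum_b\sum_{i\in V_b}\log\Big(\frac{n_b}n\,p_b(g_i)\Big).\tag{15}
$$

*Step 2: moving the data to the lattice.* Let $f$ attain $L^*(K)$, chosen within the bounds of Section 2.2. Now let $\varsigma_k^2$ denote the smallest eigenvalue of $\Sigma_k$. Lemma 3 is invariant under the change of variables. Its trace form, and the argument for (10) along the corresponding eigenvector, give
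$$
\sum_iw_{ik}\|\Sigma_k^{-1/2}(x_i-\mu_k)\|^2\le Dn\alpha_k,\qquad n\alpha_k\le C\sqrt n\,(\varsigma_k+r).\tag{16}
$$

Let $\varphi_k'$ have mean $\mu_k$ and covariance $\Sigma_k'=\Sigma_k+r^2I$. Put $f'=\sum_k\alpha_k\varphi_k'$ and $\kappa_k=r/(\varsigma_k^2+r^2)^{1/2}\le1$. Then
$$
\|(\Sigma_k')^{-1/2}(g_i-\mu_k)\|\le\|\Sigma_k^{-1/2}(x_i-\mu_k)\|+\kappa_k .
$$
Treating the cases $\varsigma_k\ge r$ and $\varsigma_k<r$ separately, we also have
$$
\log\frac{\det\Sigma_k'}{\det\Sigma_k}\le D\log\Big(1+\frac{r^2}{\varsigma_k^2}\Big)\le C\kappa_k\log n .
$$
By (16) and Cauchy–Schwarz,
$$
\sum_iw_{ik}\log\frac{\varphi_k(x_i)}{\varphi_k'(g_i)}\le Cn\alpha_k\kappa_k\log n\le C\sqrt n\log^{3/2}n .
$$
Since $f'(g_i)/f(x_i)=\sum_kw_{ik}\varphi_k'(g_i)/\varphi_k(x_i)$, Jensen's inequality gives
$$
L^*(K)\le\sum_i\log f'(g_i)+CK\sqrt n\log^{3/2}n .\tag{17}
$$

*Step 3: the likelihood on the lattice.* Apply Lemma 6 with $a'=4$ to the normal densities that satisfy its bounds and have covariance $\succeq r^2I$. This deterministic class contains the components of $f'$. By Poisson summation, each of its members sums over $\mathbb Z^D$ to at most
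$$
\sum_{j\in\mathbb Z^D}e^{-2\pi^2r^2\|j\|^2}\le1+1/n.
$$

For $\tilde f\in\mathcal N_K$, let $M_b$ be the sum of $\tilde f$ over $\mathcal B_b\cap\mathbb Z^D$. Then $\sum_bM_b\le1+1/n$. For $i\in V_b$, the variable
$$
Y_i=\frac{\tilde f(g_i)\,\mathbf 1\{g_i\in\mathcal B_b\}}{M_b\,p_b(g_i)}
$$
has mean at most 1. By (7), $\mathbb P(\prod_iY_i>e^{2u})\le e^{-u}$ for every $u>0$. Take $u$ to be a large multiple of $K\log n$ and use a union bound over $\tilde f$ and $K$. Together with (17), this shows that w.h.p., for all $K\le n$,
$$
L^*(K)\le L_0+\sum_bn_b\log\frac{nM_b}{n_b}+CK\sqrt n\log^{3/2}n,\tag{18}
$$
where the $M_b$ belong to the member of $\mathcal N_K$ that approximates $f'$. By Jensen's inequality, the middle term is at most $n\log\sum_bM_b\le1$. Combining this with (15) proves (6).

*Step 4: consistency.* Suppose $K<K_0$. If $\Sigma\succeq r^2I$, the $N(\mu,\Sigma)$ density at a lattice point is at most $C$ times the $N(\mu,2\Sigma)$ mass of the unit cube centered there. Project onto the lines joining the centers of the balls and apply (N). Each component then has lattice mass at most $Cn^{-1/8}$ on all balls but one. Hence some $M_b\le Cn^{-1/8}$, and (15) and (18) give
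$$
L(d_0,K)\le L(d_0,K_0)-cn\log n.
$$
Since $\lambda_n=o(n\log n)$, such a pair $(d_0,K)$ is not selected.

For $d=d_0$ and $K>K_0$, the penalty increases by at least $c\lambda_nK$, which exceeds the gain allowed by (6).

For $d<d_0$, Lemma 5 and (6) give
$$
L(d,K)\le L(d_0,K_0)-cn\log n+CK\sqrt n\log^{3/2}n .
$$
The penalty $\lambda_n\eta(d,K)\ge\lambda_nK$ absorbs the last term, and $\lambda_n\eta(d_0,K_0)=o(n\log n)$. So no such pair is selected either, and $(\hat d,\hat K)=(d_0,K_0)$ w.h.p. ∎
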